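\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\Ros}{{\rm Ros}}
\newcommand{\Var}{\mathop{\rm Var}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf CENTRAL LIMIT THEOREM AND EXACT MOMENT CONDITIONS}

\vspace{2mm}

{\bf FOR PREGAUSSIAN VECTORS IN BANACH SPACES.}

\vspace{5mm}

{\sc Abstract.}
\end{center}

We ask how much integrability of the norm is needed for every pregaussian random vector in a given separable Banach space to satisfy the Central Limit Theorem (CLT). For every function $\Psi$ with $\Psi(t)/t^2$ nondecreasing we construct a uniformly convex space in which the exact answer is the Orlicz class $L_\Psi$. Thus every exponent $p\in[2,\infty]$ is critical in some space. In particular, there is a space where all bounded pregaussian vectors satisfy the CLT, but no tail bound, however fast, can replace boundedness.

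Conditions that allow an infinite second moment are rigid. If one such law of the norm is sufficient, then so is every law with tail $o(t^{-2})$. We characterize these spaces by a forbidden finite configuration, and prove for them a Maurey--Pisier type formula for the best exponent in Rosenthal's inequality.

\vspace{3mm}

{\it Key words and phrases:} Central Limit Theorem, pregaussian vectors, Orlicz spaces, exponential tails, Banach lattices, type and cotype, Rosenthal's inequality, finite representability, hybrid Lebesgue--continuous spaces.

{\it Mathematics Subject Classification. Primary 60B12; Secondary 46B09, 46B42, 60E15.}

\section{Notations. Statement of the problem.}

{\bf 1.} Throughout, $(B,\|\cdot\|)$ is a real separable Banach space. For a random vector $\xi$ in $B$ with independent copies $\xi_1,\xi_2,\ldots$ we write
$$
S(n)=n^{-1/2}\sum_{j=1}^n\xi_j,\qquad \Lambda(\xi)=\sup_n\E\|S(n)\|,\qquad |\xi|_p=(\E\|\xi\|^p)^{1/p}.
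$$

{\bf Definition 1.1.} {\it The vector $\xi$ satisfies the CLT if $S(n)$ converges in law in $B$. It is pregaussian if $f(\xi)$ is centered and square integrable for all $f\in B^*$, and some centered Gaussian vector $G_\xi$ in $B$ has the same covariance. In this case we put $\gamma(\xi)=|G_\xi|_2$.}

A vector satisfying the CLT is pregaussian, and $R=\|\xi\|$ satisfies
$$
\lim_{t\to\infty}t^2\,\PP(R>t)=0; \eqno(1.1)
$$
see \cite{PZ} and \cite{LT}, chapter 10. The classical question is which condition on the norm must be added to pregaussianity to obtain the CLT.

{\bf 2.} In spaces of cotype 2 nothing has to be added (Jain \cite{Jain}). In spaces of type 2 a second moment is enough (Hoffmann-J{\o}rgensen and Pisier \cite{HP}). In $L_p$, $2<p<\infty$, condition (1.1) is enough (Pisier and Zinn \cite{PZ}), while in $\ell_2(\ell_r)$, $r>2$, it is not (Gin\'e and Zinn \cite{GZ}).

Ledoux \cite{L85} studied the spaces that satisfy Rosenthal's inequality $\Ros(p)$:
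$$
\Big|\sum_j\eta_j\Big|_p\le C\Big(\gamma\Big(\sum_j\eta_j\Big)+\Big(\sum_j|\eta_j|_p^p\Big)^{1/p}\Big) \eqno(1.2)
$$
for all finite sequences of independent pregaussian vectors. He proved that (1.1) is enough whenever $\Ros(p)$ holds for some $p>2$; see also \cite{LT}, Theorem 10.10.

At the other extreme, a space that contains $\ell_\infty^n$ uniformly carries a bounded pregaussian vector failing the CLT (Chobanjan and Tarieladze \cite{CT}). This applies to the hybrid spaces $C(T,L_p(X))$ and $L_p(X,C(T))$ over an infinite metric compact $T$. For these spaces Ostrovsky and Sirota \cite{OS} study the CLT and exponential tail estimates by means of moment bounds and entropy.

In all examples known to us, either some bounded pregaussian vector fails the CLT, or all square integrable pregaussian vectors satisfy it. Without the word ``pregaussian'' this alternative is a theorem for centered vectors: if all bounded ones satisfy the CLT, then the space has type 2.

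{\bf 3.} We make the question precise.

{\bf Definition 1.2.} {\it A random variable $R$ with values in $[0,\infty)$ is sufficient for $B$ if every pregaussian vector $\xi$ in $B$ such that
$$
\PP(\|\xi\|>t)\le\PP(R>t),\qquad t>0,
$$
satisfies the CLT. The class of all sufficient variables is denoted by $\cS(B)$.}

This class is closed under multiplication by positive constants, so it is an isomorphic invariant of $B$.

Call $\Psi$ {\it admissible} if $\Psi(t)=t^2\psi(t)$, where $\psi:[0,\infty)\to[1,\infty]$ is nondecreasing and equals 1 on $[0,1]$. The last requirement is only a normalization. Let $L_\Psi$ be the class of variables $R\ge0$ with $\E\Psi(R/c)<\infty$ for some $c>0$.

{\bf Example 1.1.} The classes $L_p$, $2\le p<\infty$, the classes $L^2\log^aL$, $a>0$, and the exponential classes given by $\E\exp((R/c)^\beta)<\infty$, $\beta>0$, have this form. So does $L_\infty$: take $\psi=\infty$ on $(1,\infty)$.

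{\bf 4. Our main result is that for every admissible $\Psi$ there is a uniformly convex space $B_\Psi$ with an unconditional basis such that $\cS(B_\Psi)=L_\Psi$.}

The proof occupies sections 2--4. Section 5 shows that no such freedom exists outside $L_2$. A class $\cS(B)$ not contained in $L_2$ is either the class (1.1) or the class of all variables, and we describe the corresponding spaces geometrically. Section 6 treats subspaces of the hybrid space $L_p(X,C(T))$.

{\bf 5.} Besides symmetrization, the contraction principle and the equivalence of Gaussian moments, we use the following known facts.

(T1) If $\xi$ is pregaussian and a centered $\eta$ has a smaller covariance, then $\eta$ is pregaussian and $\gamma(\eta)\le\gamma(\xi)$ (\cite{LT}, chapter 9).

(T2) The CLT implies $\Lambda(\xi)<\infty$. Conversely, if $\Lambda(\xi-\eta)$ can be made arbitrarily small with $\eta$ centered, square integrable and finite dimensional, then $\xi$ satisfies the CLT (\cite{LT}, section 10.1).

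(T3) For independent centered $\eta_j$ and $Z=\sum\eta_j$, Hoffmann-J{\o}rgensen's inequality (\cite{LT}, chapter 6) gives
$$
|Z|_p\le C_p\big(\E\|Z\|+(\E\max_j\|\eta_j\|^p)^{1/p}\big).
$$
If $\|\eta_j\|\le J$, then $\Var\|Z\|\le\sup_{\|f\|\le1}\E f(Z)^2+2J\,\E\|Z\|$ (Klein and Rio \cite{KR}).

(T4) Let $B$ have a 1-unconditional basis. Moduli, maxima, powers and products of vectors are then taken coordinatewise. Suppose that $1<s<2<q<\infty$ and that disjointly supported vectors satisfy
$$
C^{-1}\Big(\sum\|x_j\|^q\Big)^{1/q}\le\Big\|\sum x_j\Big\|\le C\Big(\sum\|x_j\|^s\Big)^{1/s}. \eqno(1.3)
$$
Then $B$ has an equivalent uniformly convex norm, every type less than $s$ and every cotype greater than $q$. It is also $r$-concave for $r=q+1$, so that
$$
|\eta|_r\le M\,\big\|(\E|\eta|^r)^{1/r}\big\| \eqno(1.4)
$$
for all random vectors $\eta$ supported on a fixed finite set of coordinates, with $M$ independent of this set (\cite{LTz}, section 1.f).

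For a centered square integrable $\xi$ supported on such a set put $\sigma=(\E\xi^2)^{1/2}\in B$. Jensen's inequality and (1.4) give
$$
\sqrt{2/\pi}\,\|\sigma\|\le\gamma(\xi)\le C\|\sigma\|. \eqno(1.5)
$$

\section{Construction of the space.}

Fix an admissible $\Psi$ and numbers $1<s<2$, $1<\rho\le2$. Put $q=2\rho$ and $\rho'=\rho/(\rho-1)$. In sections 2--4 the constants $C,c>0$ do not depend on the vectors or on the number of summands.

The space is the sum of two sequence spaces whose coordinates are arranged in rows. The first norm adds the rows as in $\ell_q$ when their entries have comparable sizes, and as in $\ell_2$ when the sizes are far apart. The second norm makes single coordinates cheap, but is of no help for long sums, because $s<2$.

{\bf 1.} Let $\Gamma$ be the set of integer triples $u=(i,l,h)$ with $i,h\ge1$ and $0\le l\le i$. The {\it row} $\Gamma_i$ consists of the triples with first entry $i$. Introduce the weights
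$$
b_u=2^l,\qquad m_u=m_{il}=4^l\min(\psi(2^l),i).
$$
For a finitely supported $x=(x_u)_{u\in\Gamma}$ put
$$
w_i(x)=\Big(\sum_{u\in\Gamma_i}|b_ux_u|^s\Big)^{1/s},\qquad \|x\|_W=\Big(\sum_iw_i(x)^2\Big)^{1/2},
$$
$$
e_i(x)=\sum_{u\in\Gamma_i}m_ux_u^2,\qquad \|x\|_H=\Big(\sum_ie_i(x)^\rho\Big)^{1/q}.
$$
The {\it profile} of $x$ splits $e_i(x)$ according to the size of the entries:
$$
\pi_{ik}(x)=\sum_{u\in\Gamma_i}m_ux_u^2\,1\{2^k\le|x_u|<2^{k+1}\},\qquad k\in\mathbb Z.
$$

{\bf 2.} A {\it window} is a set $\Delta_t=\{(i,k):t-2i\le k\le t\}$, $t\in\mathbb Z$. Let $\cal F$ be the set of nonnegative arrays $f=(f_{ik})$ such that
$$
\sum_i\ \max_{t-2i\le k\le t}f_{ik}^{\rho'}\le1\qquad\mbox{for every }t\in\mathbb Z.
$$
For nonnegative arrays $\pi$ define
$$
N(\pi)=\sup_{f\in\cal F}\sum_{i,k}f_{ik}\pi_{ik},\qquad\mbox{and put}\quad Q(x)=N(\pi(x)).
$$
The functional $N$ is monotone, positively homogeneous, countably subadditive and invariant under shifts of $k$.

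{\bf Proposition 2.1.} {\it

{\rm (a)} $\|x\|_H^2\le Q(x)\le\sum_ie_i(x)$.

{\rm (b)} If $\pi(x)$ is supported in a window, then $Q(x)=\|x\|_H^2$.

{\rm (c)} $Q(\max_j|x_j|)\le\sum_jQ(x_j)$.

{\rm (d)} If the vectors $x_j$ have disjoint supports, then $Q(\sum x_j)^\rho\ge\sum Q(x_j)^\rho$.

{\rm (e)} There is a lattice norm $\|\cdot\|_A$ such that $C^{-1}Q(x)\le\|x\|_A^2\le CQ(x)$.}

{\bf Proof.} All arrays in $\cal F$ are bounded by 1, and $\cal F$ contains the arrays $f_{ik}=\lambda_i\ge0$ with $\sum\lambda_i^{\rho'}\le1$. This gives (a). H\"older's inequality then gives (b). Assertion (c) follows from $\pi(\max_j|x_j|)\le\sum_j\pi(x_j)$.

For (d), take $f^j\in\cal F$ and $\lambda_j\ge0$ with $\sum\lambda_j^{\rho'}=1$. Then $\max_j\lambda_jf^j\in\cal F$. Since $\pi(\sum x_j)=\sum\pi(x_j)$, we get $Q(\sum x_j)\ge\sum\lambda_jQ(x_j)$. It remains to optimize over $\lambda$.

For (e), put
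$$
\mu_{ik}(x)=\sum_{u\in\Gamma_i}m_u2^k(|x_u|-2^k)_+,\qquad \widetilde Q(x)=N(\mu(x)).
$$
A termwise comparison shows that
$$
\frac18\,\pi_{i,k+1}(x)\le\mu_{ik}(x)\le\sum_{d\ge0}2^{-d}\pi_{i,k+d}(x).
$$
By shift invariance, $Q/8\le\widetilde Q\le2Q$. The function $\widetilde Q$ is convex and nondecreasing in each $|x_u|$. Moreover $\widetilde Q(2x)=4\widetilde Q(x)$, because $\mu_{ik}(2x)=4\mu_{i,k-1}(x)$. Hence the Minkowski functional of $\{\widetilde Q\le1\}$ is a lattice norm whose square is within a factor 4 of $\widetilde Q$. $\Box$

{\bf 3. Definition 2.1.} {\it The space $B_\Psi$ is the completion of the finitely supported vectors in the norm}
$$
\|x\|=\inf\{\|y\|_A+\|z\|_W:\ x=y+z\}.
$$

The unit vectors $\delta_u$ form a 1-unconditional basis. By truncation and compactness, every finitely supported $x$ has a decomposition
$$
|x|=y+z,\qquad y,z\ge0,\qquad \|y\|_A+\|z\|_W=\|x\|. \eqno(2.1)
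$$
With $I=\{u:y_u\ge z_u\}$ we obtain
$$
\|x1_I\|_A+\|x1_{I^c}\|_W\le2\|x\|. \eqno(2.2)
$$

The norm $\|\cdot\|_A$ satisfies (1.3) by (c)--(e). The norm $\|\cdot\|_W$ satisfies it too, being a weighted $\ell_2(\ell_s)$ norm. Apply (2.1) to each $x_j$ for the upper estimate, and to $\sum x_j$ for the lower one. This shows that $B_\Psi$ satisfies (1.3), so (T4) applies. We keep the norm of Definition 2.1, since a uniformly convex renorming does not change $\cS(B_\Psi)$.

\section{Moment estimates in the space $B_\Psi$.}

In this section $\xi$ is a centered vector in $B_\Psi$, supported on a fixed finite set of coordinates, with $\E\Psi(\|\xi\|)<\infty$. As before, $\sigma=(\E\xi^2)^{1/2}$.

The first estimate is a lattice form of Rosenthal's inequality, of a kind familiar from \cite{GZ}, \cite{L85}. We include a proof.

{\bf Proposition 3.1.}
$$
\E\Big\|\sum_{j\le n}\xi_j\Big\|\le C\Big(\sqrt n\,\|\sigma\|+\E\big\|\max_{j\le n}|\xi_j|\big\|\Big). \eqno(3.1)
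$$

{\bf Proof.} We may assume $\xi$ symmetric. With $M,r$ from (1.4), fix $K$ such that $4MK^{-2/r}\le1/2$. Let $\xi_j'$ retain those coordinates of $\xi_j$ for which $|\xi_{j,u}|\le K\sqrt n\,\sigma_u$. The scalar Rosenthal inequality gives $|\sum_j\xi'_{j,u}|_r\le C\sqrt n\,\sigma_u$. By (1.4), $\E\|\sum\xi_j'\|\le C\sqrt n\,\|\sigma\|$.

Put $\eta_j=|\xi_j-\xi_j'|$. By Chebyshev's inequality, $\sum_j\PP(\eta_{j,u}\ne0)\le K^{-2}$ for each $u$. For $D\subset\{1,\ldots,n\}$ let $\chi_D$ be the indicator of the union of the supports of $\eta_j$, $j\notin D$. Then
$$
\sum_j\eta_j\le\max_j\eta_j+4\cdot2^{-n}\sum_D\chi_D\sum_{j\in D}\eta_j.
$$
Indeed, this is clear at a coordinate where at most one $\eta_j$ is nonzero. At any other coordinate each $j$ has a partner $j'\ne j$ with $\eta_{j'}$ nonzero there, and a quarter of the sets $D$ contain $j$ but not $j'$.

The vectors $\chi_D$ and $\sum_{j\in D}\eta_j$ are independent. Applying (1.4) conditionally on the second one, we get
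$$
\E\Big\|\chi_D\sum_{j\in D}\eta_j\Big\|\le MK^{-2/r}\,\E\Big\|\sum_j\eta_j\Big\|.
$$
Hence $\E\|\sum\eta_j\|\le2\,\E\|\max\eta_j\|$, and (3.1) follows. $\Box$

{\bf Proposition 3.2.}
$$
\Lambda(\xi)\le C\Big(\|\sigma\|+\big(\E\Psi(\|\xi\|)\big)^{1/2}+\big(\E\|\xi\|^s\big)^{1/2}\Big). \eqno(3.2)
$$

{\bf Proof.} Fix $n$. We split $|\xi|$ into six nonnegative parts. By (3.1), it suffices to show for each part that the maximum of its $n$ independent copies has mean norm at most $\sqrt n$ times the right side of (3.2). Copies carry the index $j$.

{\bf 1.} Choose measurably a decomposition $|\xi|=y+z$ as in (2.1). Write $z=z^++z^-+z^0$, where in the row $\Gamma_i$ the part $z^+$ retains the entries greater than 1, the part $z^-$ those less than $4^{-i}$, and $z^0$ the others.

We have $Q(y)\le C\|\xi\|^2\le C\Psi(\|\xi\|)$. If $z_u>1$, then $b_u\le\|z\|_W\le\|\xi\|$, so $m_u\le b_u^2\psi(\|\xi\|)$. By Proposition 2.1(a),
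$$
Q(z^+)\le\psi(\|\xi\|)\sum_ub_u^2z_u^2\le\psi(\|\xi\|)\,\|z\|_W^2\le\Psi(\|\xi\|).
$$
If $u\in\Gamma_i$ and $z_u<4^{-i}$, then $b_uz_u\le2^{-i}$. Since $m_u\le ib_u^2$,
$$
Q(z^-)\le\sum_ii\,2^{-i(2-s)}w_i(z)^s\le C\|\xi\|^s.
$$
For each $v\in\{y,z^+,z^-\}$, Proposition 2.1(c),(e) gives $\E\|\max_jv_j\|\le C(n\,\E Q(v))^{1/2}$. This settles these three parts.

{\bf 2.} Apply (2.2) to $\sigma$; the resulting set $I$ is not random. We have $\max_jz_j^0\le(\sum_j\xi_j^2)^{1/2}$. Minkowski's inequality in $L_{2/s}$, used in each row, yields
$$
\E\big\|\max_jz^0_j1_{I^c}\big\|_W^2\le n\|\sigma1_{I^c}\|_W^2\le4n\|\sigma\|^2.
$$

{\bf 3.} It remains to treat $v=z^01_I$. Put $a_i=n\,e_i(\sigma1_I)$, so that $n\,\E e_i(v)\le a_i$. Write $v=v'+v''$, where $v'$ retains the rows in which $e_i(v)\le a_i$.

The variables $e_i(v_j')$, $j\le n$, are independent and bounded by $a_i$, and their sum has mean at most $a_i$. Its second moment is therefore at most $2a_i^2$. Since $\rho\le2$,
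$$
\E\big\|\max_jv_j'\big\|_H^q\le\sum_i\E\Big(\sum_je_i(v_j')\Big)^\rho\le2\sum_ia_i^\rho=2n^{q/2}\|\sigma1_I\|_H^q.
$$
Every nonzero entry of $\max_jv_j'$ in the row $\Gamma_i$ lies in $[4^{-i},1]$. So the profile of this vector is supported in the window $\Delta_0$. Proposition 2.1(a),(b),(e) now gives
$$
\E\big\|\max_jv_j'\big\|_A\le C\sqrt n\,\|\sigma1_I\|_A\le C\sqrt n\,\|\sigma\|.
$$

{\bf 4.} By Markov's inequality, a given row of $v''$ is nonzero with probability at most $1/n$. Hence $(\E w_i(v''))^2\le n^{-1}\E w_i(v'')^2$, and
$$
\E\big\|\max_jv_j''\big\|_W^2\le\sum_i\E\Big(\sum_jw_i(v_j'')\Big)^2\le2n\sum_i\E w_i(v'')^2\le2n\,\E\|\xi\|^2.
$$
Since $t^2\le\Psi(t)$, the proof is complete. $\Box$

\section{Central Limit Theorem in the space $B_\Psi$.}

The next two theorems together state that $\cS(B_\Psi)=L_\Psi$ for every admissible $\Psi$.

{\bf Theorem 4.1.} {\it Every pregaussian vector $\xi$ in $B_\Psi$ with $\|\xi\|\in L_\Psi$ satisfies the CLT.}

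{\bf Theorem 4.2.} {\it Let $R\ge0$ be a random variable that does not belong to $L_\Psi$. On an extension of its probability space there is a symmetric pregaussian vector $\xi$ in $B_\Psi$ such that $\|\xi\|\le R$ and $\|S(n)\|\to\infty$ in probability along a subsequence.}

{\bf Proofs.}

{\bf 1. Proof of Theorem 4.1.} After rescaling, $\E\Psi(\|\xi\|)<\infty$. Let $F\subset F'$ be finite subsets of $\Gamma$. Apply (3.2) and (1.5) to $\xi1_{F'\setminus F}$ and let $F'\uparrow\Gamma$. Fatou's lemma gives
$$
\Lambda(\xi1_{F^c})\le C\Big(|G_\xi1_{F^c}|_2+\big(\E\Psi(\|\xi1_{F^c}\|)\big)^{1/2}+\big(\E\|\xi1_{F^c}\|^s\big)^{1/2}\Big).
$$
Recall that $\Psi(t)=t^2$ near zero. By dominated convergence the right side tends to zero as $F\uparrow\Gamma$. Now apply (T2). $\Box$

{\bf 2. Proof of Theorem 4.2. Definition of the vector.} For $g=1,2,\ldots$ choose an integer $K_g\ge g$ with
$$
gK_g^{1/\rho-1}\le4^{-g}. \eqno(4.1)
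$$
Split the positive integers into consecutive groups, the $g$-th of which has $K_g$ elements. For $\kappa$ in the $g$-th group put $\theta_\kappa=g/K_g\le1$.

We choose rows $i_1<i_2<\ldots$ inductively, together with the integers
$$
t_1=0,\qquad t_{\kappa+1}=t_\kappa+2i_\kappa+1. \eqno(4.2)
$$
Given $t_\kappa$, let $E_{\kappa l}=\{2^{t_\kappa+l}\le R<2^{t_\kappa+l+1}\}$, $l\ge0$. Since $\E\Psi(R/2^{t_\kappa+1})=\infty$, we have $\sum_l\Psi(2^l)\PP(E_{\kappa l})=\infty$, with the convention $\infty\cdot0=0$. By monotone convergence, $\sum_{l\le i}m_{il}\PP(E_{\kappa l})\ge1$ for all large $i$. Take such an $i$ as $i_\kappa$.

On the extended space choose events $\Omega_{\kappa l}\subset E_{\kappa l}$, $0\le l\le i_\kappa$, whose probabilities $p_{\kappa l}$ satisfy
$$
4^{t_\kappa}\sum_lm_{i_\kappa l}\,p_{\kappa l}=\theta_\kappa. \eqno(4.3)
$$
All these events are disjoint by (4.2). We discard the pairs with $p_{\kappa l}=0$.

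On $\Omega_{\kappa l}$ put
$$
\xi=\pm2^{t_\kappa}\delta_{(i_\kappa,l,h)},
$$
where the sign and the index $h\in\{1,\ldots,d_{\kappa l}\}$ are uniform and independent of everything else. Elsewhere put $\xi=0$. On $\Omega_{\kappa l}$ we have $\|\xi\|\le\|\xi\|_W=2^{t_\kappa+l}\le R$.

{\bf 3. Choice of the numbers $d_{\kappa l}$.} Fix a group $g$. It contains finitely many pairs $(\kappa,l)$. Since $s<2$, we can choose $n=n_g>n_{g-1}$ so large that
$$
(np_{\kappa l}/4)^{1/s}\ge\sqrt{gn} \eqno(4.4)
$$
for all these pairs. By the law of large numbers we may also require that, with probability at least $1-1/g$, every $\Omega_{\kappa l}$ of the group occurs at least $np_{\kappa l}/2$ times in $n$ trials.

Next put $d_{\kappa l}=\lfloor4^{t_\kappa+k_g}p_{\kappa l}\rfloor$. Take the integer $k_g$ so large that all these numbers are positive and that, with probability at least $1-1/g$, no coordinate of the group is hit twice in $n$ trials.

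{\bf 4. The vector is pregaussian.} Let $\xi^g$ be the restriction of $\xi$ to the rows of the $g$-th group, and let $\sigma^g=(\E(\xi^g)^2)^{1/2}$. The nonzero entries of $\sigma^g$ are
$$
2^{t_\kappa}(p_{\kappa l}/d_{\kappa l})^{1/2}\in[2^{-k_g},2^{-k_g+1}).
$$
So its profile lies in the window $\Delta_{-k_g}$. By (4.3), $e_{i_\kappa}(\sigma^g)=\theta_\kappa$. Proposition 2.1(b) and (4.1) give
$$
Q(\sigma^g)=gK_g^{1/\rho-1}\le4^{-g}.
$$
Hence $\gamma(\xi^g)\le C2^{-g}$ by (1.5). The vectors $\xi^g$ live on disjoint events, so their covariances add up. The series of independent vectors $G_{\xi^g}$ thus converges to a Gaussian vector with the covariance of $\xi$.

{\bf 5. The sums are large.} Let $n=n_g$, and let $x$ be the restriction of $\xi_1+\ldots+\xi_n$ to the rows of the $g$-th group. With probability at least $1-2/g$, for each pair $(\kappa,l)$ of the group the vector $x$ has at least $np_{\kappa l}/2$ entries of modulus $2^{t_\kappa}$ at coordinates $(i_\kappa,l,h)$. Assume this, and take the set $I$ given by (2.2) for $x$.

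If for some pair at least $np_{\kappa l}/4$ of these entries lie outside $I$, then $\|x1_{I^c}\|_W\ge\sqrt{gn}$ by (4.4).

Otherwise, (4.3) gives $\pi_{i_\kappa t_\kappa}(x1_I)\ge n\theta_\kappa/4$ for each $\kappa$ in the group. The point $(i_\kappa,t_\kappa)$ lies in $\Delta_t$ exactly when $t_\kappa\le t\le t_\kappa+2i_\kappa$. By (4.2) no window contains two such points, so the indicator of the set of these points belongs to $\cal F$. Therefore
$$
Q(x1_I)\ge K_g\cdot\frac n4\cdot\frac g{K_g}=\frac{gn}4.
$$

In both cases $\|x\|\ge c\sqrt{gn}$. Thus $\PP(\|S(n_g)\|\ge c\sqrt g)\ge1-2/g$. $\Box$

{\bf Example 4.1.} Let $2\le p<\infty$ and $L_\Psi=L_p$. In $B_\Psi$ every pregaussian vector with a finite $p$-th moment satisfies the CLT. Some pregaussian vector with finite moments of all orders less than $p$ does not.

{\bf Example 4.2.} Let $L_\Psi=L_\infty$. In $B_\Psi$ every bounded pregaussian vector satisfies the CLT. Now let $\tau>0$ be any decreasing function, for instance $\exp(-t^2)$ or $\exp(-e^t)$. Some unbounded $R$ has tail at most $\tau$. Hence there is a pregaussian $\xi$ such that
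$$
\PP(\|\xi\|>t)\le\tau(t),\qquad \sup_n\PP(\|S(n)\|>t)=1\qquad\mbox{for all }t>0.
$$

\section{The case of infinite second moment.}

Here $B$ is again arbitrary, and the notation of sections 2--4 is no longer in force. We write $g_j$ for independent standard normal variables.

{\bf Definition 5.1.} {\it Let $2\le r<\infty$. The space $\ell_r$ is singularly represented in $B$ if for all $n$ and $\varepsilon>0$ there are unit vectors $x_1,\ldots,x_N\in B$, not necessarily distinct, such that
$$
\E\Big\|\sum_{j\le N}g_jx_j\Big\|^2\le\varepsilon^2N,
$$
and at least $(1-\varepsilon)N^n$ of the $n$-tuples $(j_1,\ldots,j_n)$ satisfy}
$$
(1-\varepsilon)\|a\|_r\le\Big\|\sum_{k\le n}a_kx_{j_k}\Big\|\le(1+\varepsilon)\|a\|_r,\qquad a\in\mathbb R^n. \eqno(5.1)
$$

For $r=2$ this means that most small subfamilies are almost orthonormal, although the Gaussian average of the whole family is far below $\sqrt N$. Large rectangles of unit vectors in $\ell_2(\ell_4)$ are an example.

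{\bf Theorem 5.1.} {\it The following are equivalent:

{\rm (a)} some $R$ with $\E R^2=\infty$ is sufficient for $B$;

{\rm (b)} $\ell_2$ is not singularly represented in $B$;

{\rm (c)} $B$ satisfies $\Ros(p)$ for some $p>2$.

In this case $\cS(B)$ is the class of all variables if $B$ has cotype 2, and is exactly the class {\rm (1.1)} otherwise.}

{\bf Theorem 5.2.} {\it If these conditions hold, then, with $\min\emptyset=\infty$,}
$$
\sup\{p:\Ros(p)\mbox{ holds}\}=\min\{r\in(2,\infty):\ell_r\mbox{ is finitely representable in }B\}.
$$

Both theorems rest on the following statement.

{\bf Proposition 5.1.} {\it Let $2\le r<\infty$, and suppose that $\ell_r$ is not singularly represented in $B$. If $r>2$, suppose also that $\Ros(p)$ holds for values $p\in(2,r]$ arbitrarily close to $r$. Then $\Ros(p)$ holds for some $p>r$.}

Step 3 below adapts two known ideas to the range $r\ge2$, where stable L\'evy measures must be truncated. They are Pisier's use of stable vectors and concentration to find $\ell_r^n$ for $r<2$ \cite{P83}, and the averaging over many scales in Krivine's theorem \cite{Kr}.

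{\bf Proofs.}

{\bf 1. Poisson sums.} We consider finite symmetric measures $\nu$ carried by bounded subsets of finite dimensional subspaces of $B$. Let $Z_\nu$ be the sum of the points of a Poisson process with intensity $\nu$. Put
$$
\Pi(\nu)=\E\|Z_\nu\|,\qquad\gamma(\nu)=\gamma(Z_\nu),\qquad J(\nu)=\sup\{\|x\|:x\in{\rm supp}\,\nu\}.
$$
The functionals $\Pi$ and $\gamma$ are monotone and subadditive. Also $\gamma(t\nu)=\sqrt t\,\gamma(\nu)$ and $\Pi(\nu)\le\int\|x\|\,d\nu$. Binomial approximation and (T3) give
$$
\Var\|Z_\nu\|\le\gamma(\nu)^2+2J(\nu)\Pi(\nu),\qquad |Z_\nu|_p\le C_p(\Pi(\nu)+J(\nu)). \eqno(5.2)
$$

Assume the hypotheses of Proposition 5.1. Then $B$ has some finite cotype $q$. Otherwise, by \cite{MP}, every finite dimensional space would embed almost isometrically in $B$. The unit vectors of $\mathbb R^N$ with the norm $\max_{|I|\le n}\|a1_I\|_r$ satisfy Definition 5.1 for large $N$, which gives a contradiction. Cotype $q$ and symmetry imply
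$$
\Big(\sum_j\Pi(\nu_j)^q\Big)^{1/q}\le C\,\Pi\Big(\sum_j\nu_j\Big). \eqno(5.3)
$$

{\bf 2. A test for singular representation.} Consider a sequence of symmetric, square integrable, finite dimensional vectors $\zeta$ with $\gamma(\zeta)\to0$. Suppose that their independent copies satisfy
$$
\Big\|\sum_{k\le n}a_k\zeta_k\Big\|\to\|a\|_r\quad\mbox{in probability} \eqno(5.4)
$$
for every $n$ and every $a\in\mathbb R^n$ with nonzero entries. Then $\ell_r$ is singularly represented.

Indeed, $\|\zeta\|\to1$ in probability. Replace $\zeta$ by $\zeta/\|\zeta\|$ conditioned on $\|\zeta\|\ge1/2$. Eventually this increases the covariance by a factor at most 8, and it preserves (5.4). For unit vectors the left side of (5.4) is uniformly Lipschitz in $a$, so the convergence is uniform on the unit sphere. It remains to approximate the law of $\zeta$ weakly by uniform distributions on finite families of unit vectors in the same subspace.

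{\bf 3. The main inequality.} Put $h_j=2^{-j/r}\Pi(2^j\nu)$, and note that $h_{j+1}\le2h_j$. We claim that there is $K\ge1$ such that, for all $\nu$ and all integers $L\ge1$,
$$
\Big(\sum_{j=0}^Lh_j^q\Big)^{1/q}\le K\big(h_0+h_L+2^{L/2}\gamma(\nu)+J(\nu)\big). \eqno(5.5)
$$

Let $\lambda(du)=ru^{-r-1}du$. Denote by $\nu[a,b]$ the image of $\lambda|_{(a,b]}\otimes\nu$ under $(u,x)\mapsto ux$. Put
$$
u_j=2^{-j/r},\qquad\nu_j=\nu[u_{j+1},u_j],\qquad\omega=\nu[u_L,1]=\sum_{j=0}^{L-1}\nu_j,\qquad H=\Pi(\omega).
$$
Since $\lambda((u_{j+1},u_j])=2^j$, the contraction principle gives $h_j/2\le\Pi(\nu_j)\le h_j$. By (5.3), the left side of (5.5) is at most $CH+h_L$. Also $\gamma(\omega)\le2^{L/2}\gamma(\nu)$. So if the claim fails, there is a sequence of pairs $(\nu,L)$ along which
$$
h_0+h_L+\gamma(\omega)+J(\nu)=o(H). \eqno(5.6)
$$

Fix $a\in\mathbb R^n$ with nonzero entries and $\|a\|_r=1$. Choose $l$ with $u_l\le\min|a_k|$. The linear combination of independent copies of $Z_\omega$ with coefficients $a_k$ has the law of $Z_{\omega_a}$, where, by the homogeneity of $\lambda$,
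$$
\omega_a=\sum_k|a_k|^r\,\nu[\,|a_k|u_L,|a_k|\,].
$$
The functions $\sum_k|a_k|^r1_{(|a_k|u_L,|a_k|]}$ and $1_{(u_L,1]}$ take values in $[0,1]$. They agree outside $(u_l,1]\cup(u_{L+l},u_L]$. Therefore
$$
|\Pi(\omega_a)-H|\le\sum_{j=0}^{l-1}(h_j+h_{L+j})\le2^l(h_0+h_L)=o(H).
$$
Moreover $\gamma(\omega_a)=\|a\|_2\gamma(\omega)$ and $J(\omega_a)\le J(\nu)$. By (5.2) and (5.6), $\|Z_{\omega_a}\|/H\to1$ in probability. Thus $\zeta=Z_\omega/H$ passes the test of step 2. This contradiction proves (5.5).

{\bf 4. Exponential decay.} Let $M\ge1$ be an integer. Put
$$
m=2^M,\qquad D=m\gamma(\nu)+J(\nu),\qquad s_k=\sum_{|j-M|\le k}h_j^q,\qquad A=(3K)^q.
$$
For $1\le k\le M$ apply (5.5) to $2^{M-k}\nu$ with $L=2k$. We get
$$
s_k\le A(h_{M-k}^q+h_{M+k}^q+D^q)=A(s_k-s_{k-1}+D^q).
$$
Hence $s_{k-1}\le(1-1/A)s_k+D^q$, and $s_0\le(1-1/A)^Ms_M+AD^q$. Using the bound for $s_M$ once more, we obtain
$$
h_M\le Cm^{-\alpha}(h_0+h_{2M})+CD, \eqno(5.7)
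$$
where $C$ and $\alpha>0$ depend on neither $M$ nor $\nu$.

We next remove $h_{2M}$. We show that for one fixed large $M$ and all $\nu$,
$$
\Pi(m\nu)\le\tfrac12m^{1/r}\,\Pi(\nu)+C_m(\gamma(\nu)+J(\nu)). \eqno(5.8)
$$

Let first $r=2$. Take $M$ with $Cm^{-\alpha}\le1/4$. The numbers $y_k=h_{kM}$ are bounded, because $\Pi(t\nu)=O(\sqrt t)$ in finite dimension. Inequality (5.7) for $m^{k-1}\nu$ gives $y_k\le(y_{k-1}+y_{k+1})/4+CD$, $k\ge1$. Taking the supremum over $k\ge1$, we get $y_1\le y_0/2+2CD$. This is (5.8).

Let now $r>2$. Choose $p$ such that $\Ros(p)$ holds and $1/p-1/r<\alpha$. Apply (1.2) to $m$ copies of $Z_{m\nu}$ and use (5.2):
$$
h_{2M}\le C'm^{1/p-1/r}h_M+C_m(\gamma(\nu)+J(\nu)),
$$
with $C'$ independent of $m$. Substitute this in (5.7). For large $M$ the coefficients of $h_0$ and $h_M$ on the right are at most $1/4$ and $1/2$. Again (5.8) follows.

{\bf 5. Iteration.} Put $\theta=m^{1/r}/2$ and choose $p>r$ with $\theta<m^{1/p}$. Suppose that $\int\|x\|^pd\nu\le1$. Let $\nu^k$ be the restriction of $\nu$ to $\{\|x\|\le m^{-k/p}\}$, and let $v_k=\Pi(m^{-k}\nu^k)$.

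The measure $\nu^k-\nu^{k+1}$ has mass at most $m^{k+1}$, so $\Pi(m^{-k}(\nu^k-\nu^{k+1}))\le m^{1-k/p}$. Applying (5.8) to $m^{-k-1}\nu^{k+1}$, and using $p>2$, we get
$$
v_k\le\theta v_{k+1}+Cm^{-k/p}(\gamma(\nu)+1).
$$
Since $\theta^kv_k\le\theta^km^{-k}\nu(B)\to0$, summation gives $v_0\le C(\gamma(\nu)+1)$. Also $\Pi(\nu-\nu^0)\le1$. By homogeneity, for all $\nu$,
$$
\Pi(\nu)\le C\Big(\gamma(\nu)+\Big(\int\|x\|^pd\nu\Big)^{1/p}\Big). \eqno(5.9)
$$

Let $\eta_j$ be independent, symmetric and finitely valued, and let $\nu$ be the sum of their laws. Then $Z_\nu$ is the sum over $j$ of a Poisson number, with mean 1, of copies of $\eta_j$. Conditioning on the first copies gives $(1-e^{-1})\E\|\sum\eta_j\|\le\Pi(\nu)$. So (5.9) and (T3) imply (1.2) for these vectors.

Symmetrization extends (1.2) to centered finitely valued vectors. Conditional expectations on finite sigma-algebras, which decrease covariances, extend it by (T1) to all pregaussian vectors. Proposition 5.1 is proved. $\Box$

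{\bf 6. Proof of Theorem 5.1.} Proposition 5.1 gives (b) $\Rightarrow$ (c). By Ledoux's theorem, (c) makes every variable satisfying (1.1) sufficient, which gives (a).

For (a) $\Rightarrow$ (b) we follow the pattern of the example in \cite{GZ}. Suppose that $\ell_2$ is singularly represented and $\E R^2=\infty$. Choose $0=t_0<t_1<\ldots\to\infty$ such that $R_k=R\,1\{t_{k-1}<R\le t_k\}$ has $\E R_k^2\ge2k$. Choose $n_k$ such that the mean of $n_k$ copies of $R_k^2$ is at least $k$ with probability at least $1/2$.

Take the family of Definition 5.1 for $n=n_k$ and $\varepsilon=\min(1/4,2^{-k}/t_k)$. Let $\eta^k$ be uniform on the vectors $\pm x_j$, independently of everything else, and put
$$
\xi=\sum_kR_k\eta^k. \eqno(5.10)
$$
Then $\|\xi\|=R$, and $\xi$ is pregaussian because $\sum_k\gamma(R_k\eta^k)\le1$. By (5.1), the contribution of the $k$-th term to $S(n_k)$ has norm at least $\frac34\sqrt k$ with probability at least $3/8$. By symmetry, $\PP(\|S(n_k)\|\ge\frac34\sqrt k)\ge3/16$. So $R$ is not sufficient.

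It remains to identify $\cS(B)$. For cotype 2 this is Jain's theorem. Otherwise there are nonzero vectors $x_j$ with $\sum\|x_j\|^2=1$ and $|\sum g_jx_j|_2$ arbitrarily small. Let $\eta=\pm x_j/\|x_j\|$, where $j$ is chosen with probability $\|x_j\|^2$. Then $\|\eta\|=1$ and $\gamma(\eta)$ is arbitrarily small. With such vectors, (5.10) realizes any $R$ as the norm of a pregaussian vector. Hence every sufficient $R$ satisfies (1.1). $\Box$

{\bf 7. Proof of Theorem 5.2.} Let $p^*>2$ be the supremum. Suppose that $\ell_r$, $2<r<\infty$, is finitely representable in $B$. The unit vectors of $\ell_r^N$ show that it is singularly represented. Applying $\Ros(p)$ to $n$ copies of the uniform vector on $\pm x_j$ and letting $\varepsilon\to0$, we get $n^{1/r}\le Cn^{1/p}$ for all $n$. Hence $p^*\le r$.

Conversely, if $p^*<\infty$, then Proposition 5.1 shows that $\ell_{p^*}$ is singularly represented. By (5.1) it is finitely representable. $\Box$

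{\bf Corollary 5.1.} {\it Let $\Phi:[0,\infty)\to[0,\infty)$ increase to infinity, with $\Phi(t)/t^2$ monotone for large $t$. Then $L_\Phi=\cS(B)$ for some $B$ if and only if $\Phi(t)/t^2$ does not tend to zero.}

{\bf Proof.} If the ratio does not tend to zero, then $L_\Phi=L_\Psi$ for an admissible $\Psi$, and section 4 applies. If it does, then $L_\Phi$ contains a variable violating (1.1): put mass $t_k^{-2}$ at rapidly growing points $t_k$. But $L_\Phi$ does not contain all variables, so Theorem 5.1 excludes it. $\Box$

\section{Subspaces of the Lebesgue--continuous space.}

Let $(X,\mu)$ be a sigma-finite measure space for which $L_p(X)$ is separable and infinite dimensional. The CLT in the spaces $\ell_p(B)$ was studied in \cite{GZ}, \cite{L83}. The following simple reduction brings the unbounded vectors of $B$ into the study of bounded fields.

{\bf Theorem 6.1.} {\it Let $2\le p<\infty$. The following are equivalent:

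{\rm (a)} every bounded pregaussian vector in $L_p(X,B)$ satisfies the CLT;

{\rm (b)} $L_p\subset\cS(B)$;

{\rm (c)} $L_p\subset\cS(L_p(X,B))$.}

{\bf Proof.} Let $E$ be a separable Banach space and $v\in\{p,\infty\}$. The pregaussian elements of $L_v([0,1],E)$ form a Banach space with the norm $\gamma(\xi)+|\xi|_v$. If $L_v\subset\cS(E)$, then (T2), the uniform boundedness principle and (T3) give
$$
\sup_n\E\|S(n)\|^p\le C\big(\E\|G_\xi\|^p+|\xi|_v^p\big). \eqno(6.1)
$$
Conversely, suppose that (6.1) holds with $v=p$ for symmetric finitely valued vectors. Then $L_p\subset\cS(E)$ by symmetrization and (T2), because conditional expectations on increasing finite sigma-algebras approximate $\xi$ in the above norm.

Assume (a). The space $L_p(X,B)$ contains each $\ell_p^N(B)$ isometrically. Let $\xi=\pm x_k$, with $k$ uniform modulo $N$, and put $\widetilde\xi=\pm N^{-1/p}(x_{k+1},\ldots,x_{k+N})$. The norm of $\widetilde\xi$ is constant and equals $|\xi|_p$. The $p$-th moments of the normed sums, and of the Gaussian vectors, are the same for $\xi$ and $\widetilde\xi$.

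So (6.1) for $\widetilde\xi$ with $v=\infty$ is (6.1) for $\xi$ with $v=p$. Approximating probabilities by rationals, we get (b).

If (b) holds, apply (6.1) to the sections $\xi(x)$ of a symmetric finitely valued field and integrate over $X$. This gives (c), and (c) contains (a). $\Box$

{\bf Example 6.1.} Let $T=[0,1]$ and $2\le p_0\le\infty$. Embed the space $B_\Psi$ with $L_\Psi=L_{p_0}$ as a subspace $E$ of $C(T)$. For $2\le p<\infty$, all bounded pregaussian fields in the subspace $L_p(X,E)$ of $L_p(X,C(T))$ satisfy the CLT if and only if $p\ge p_0$. For $p_0=\infty$ the space $E$ has this property, and none of these spaces $L_p(X,E)$ inherits it.

\section{Concluding remarks.}

{\bf Type and cotype.} The parameters $s$ and $q$ of section 2 may be taken arbitrarily close to 2. So for each $\varepsilon\in(0,1)$ every admissible class $L_\Psi$ occurs in a space of type $2-\varepsilon$ and cotype $2+\varepsilon$. Neither exponent can be replaced by 2, since then $\cS(B)\supset L_2$.

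{\bf Rosenthal's inequality.} Theorem 5.2 is an analogue, for (1.2), of the description of the type and cotype indices in \cite{MP}, \cite{Kr}. Inequality (1.2) is closely related to the linear $X_p$ inequality, whose linear theory Naor and Schechtman propose to develop in \cite{NS}, section 1.4.

{\bf What remains open.} We have not described all classes $\cS(B)$ contained in $L_2$. For instance, we do not know which Lorentz spaces occur. Theorem 5.2 does not say when the supremum is attained.

\begin{thebibliography}{99}

\bibitem{CT}
{\sc Chobanjan S.A., Tarieladze V.I.} {\it A counterexample concerning CLT in Banach spaces.} Lecture Notes in Math., {\bf 656}, Springer, (1978), 25--30.

\bibitem{GZ}
{\sc Gin\'e E., Zinn J.} {\it Central limit theorems and weak laws of large numbers in certain Banach spaces.} Z. Wahrsch. verw. Gebiete, {\bf 62}, (1983), 323--354.

\bibitem{HP}
{\sc Hoffmann-J{\o}rgensen J., Pisier G.} {\it The law of large numbers and the central limit theorem in Banach spaces.} Ann. Probab., {\bf 4}, (1976), 587--599.

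\bibitem{Jain}
{\sc Jain N.C.} {\it Central limit theorem and related questions in Banach space.} Proc. Sympos. Pure Math., {\bf 31}, (1977), 55--65.

\bibitem{KR}
{\sc Klein T., Rio E.} {\it Concentration around the mean for maxima of empirical processes.} Ann. Probab., {\bf 33}, (2005), 1060--1077.

\bibitem{Kr}
{\sc Krivine J.-L.} {\it Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es.} Ann. of Math., {\bf 104}, (1976), 1--29.

\bibitem{L83}
{\sc Ledoux M.} {\it Th\'eor\`eme limite central dans les espaces $\ell_p(B)$ $(1\le p<\infty)$.} Ann. Inst. H. Poincar\'e B, {\bf 19}, (1983), 393--411.

\bibitem{L85}
{\sc Ledoux M.} {\it Sur une in\'egalit\'e de H.P. Rosenthal et le th\'eor\`eme limite central dans les espaces de Banach.} Israel J. Math., {\bf 50}, (1985), 290--318.

\bibitem{LT}
{\sc Ledoux M., Talagrand M.} {\it Probability in Banach Spaces.} Springer, Berlin, (1991).

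\bibitem{LTz}
{\sc Lindenstrauss J., Tzafriri L.} {\it Classical Banach Spaces II. Function Spaces.} Springer, Berlin, (1979).

\bibitem{MP}
{\sc Maurey B., Pisier G.} {\it S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach.} Studia Math., {\bf 58}, (1976), 45--90.

\bibitem{NS}
{\sc Naor A., Schechtman G.} {\it Metric $X_p$ inequalities.} Forum Math. Pi, {\bf 4}, (2016), e3; arXiv:1408.5819.

\bibitem{OS}
{\sc Ostrovsky E., Sirota L.} {\it Central limit theorem and exponential tail estimations in hybrid Lebesgue-continuous spaces.} arXiv:1309.2344, (2013).

\bibitem{P83}
{\sc Pisier G.} {\it On the dimension of the $\ell_p^n$-subspaces of Banach spaces, for $1\le p<2$.} Trans. Amer. Math. Soc., {\bf 276}, (1983), 201--211.

\bibitem{PZ}
{\sc Pisier G., Zinn J.} {\it On the limit theorems for random variables with values in the spaces $L_p$ $(2\le p<\infty)$.} Z. Wahrsch. verw. Gebiete, {\bf 41}, (1978), 289--304.

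\end{thebibliography}

\end{document}
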